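# THE PRICE OF DEFERENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belot has shown that, for several reductionist theories of chance, no computable prior defers to the chances. The learning problem behind his results is strictly easier than the Halting Problem. We show that a broad class of Best System theories exacts the full price. Suppose that a theory of chance for binary sequences has computable laws, that each world with a law is Martin-Löf random for it, and that for each computable measure finitely many laws account for almost all worlds. Then every oracle that computes a prior satisfying the New Principle of Hall and Lewis computes the Halting Problem. This remains true if deference is required only up to a constant factor, and only to a certain finite set of laws. When the law of a world is chosen by program length from among the measures for which it is random, the Halting Problem also suffices. Both results hold as well with polynomial-time measures in place of computable ones, although a single computable prior then merges with every law.

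*2020 Mathematics Subject Classification:* Primary 03B48; Secondary 03D32, 03A10, 60A05.
*Key words and phrases:* chance, credence, New Principle, Best System, Halting Problem.

## §1. Introduction.

According to Lewis, the law of chance at a world is the best summary of what happens there, and a rational prior defers to each such law [13, 14]. Belot [3, 4] observes that this combination can be too much for a computable agent. He examines five theories of chance in [4], and for none of them is there a computable prior obeying his weak form of the Principal Principle. He also gives an example in which retreating to the New Principle of Hall [9] and Lewis [14] does not help [4, Example A.2]. He likens a norm with this consequence to one that orders us to solve the Halting Problem.

His arguments do not show that the norm demands so much. They rest on Putnam's observation that no machine extrapolates all computable sequences [15]. That task can be carried out with any *high* oracle, and some high oracles do not compute the Halting Problem (see [1] and [4, Remark 4.8]). Moreover, the obstruction disappears if the laws can be effectively listed. Belot accordingly proves a positive result for uniformly computable families of laws, each of which is certain that it is the law [4, Proposition 4.19]. One might hope that a ceiling on the complexity of laws would remove the difficulty altogether.

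We determine how far the negative results can be strengthened for the more realistic sort of Best System theory suggested in [4, Remark 2.7], in which a world must be algorithmically random for its law. Take the candidate laws to be all computable measures, or all polynomial-time measures. Assume that a law must fit its world in this sense. Assume also that the worlds typical of any one candidate receive only finitely many laws between them, as happens when the simplest law that fits is preferred. Then:

1. Any oracle that computes a prior satisfying the New Principle computes the Halting Problem (Proposition 3.1). The standard of simplicity is arbitrary and need not be effective.
2. When the simplest law that fits is chosen, and simplicity is measured by program length, the Halting Problem computes such a prior (Proposition 4.1). So the bound is exact.

In the polynomial-time case Putnam's obstruction is absent: a computable prior learns every law, in the strong sense of merging. Deference nonetheless requires the Halting Problem.

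It is well known that operations on particular computable measures can encode the Halting Problem. See, for instance, the work of Hoyrup, Rojas, and Weihrauch on Radon–Nikodym derivatives [10]. The difficulty here is that we do not get to choose the laws. A measure that we design may be displaced by simpler ones, and the information has to be recovered from deference to whichever measures displace it.

Section 2 defines the theories at issue. Sections 3 and 4 prove the lower and upper bounds. Section 5 shows that the lower bound fails under three natural weakenings of its hypotheses.

**1.1. Framework.** We follow [4]. Worlds are elements of $2^\omega$. The first $n$ bits of $S$ form the string $S{\restriction}n$, and $[\![\tau]\!]$ is the set of sequences extending the string $\tau$. Measures are finite Borel measures on $2^\omega$, and we write $\mu(\tau)$ for $\mu([\![\tau]\!])$. The fair coin measure is $m$. A *prior* is a probability measure that is positive on every string. We say that $\mu\le\lambda$ *on* a set $\Lambda$ if $\mu(B)\le\lambda(B)$ for all Borel $B\subseteq\Lambda$, and likewise for equality.

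An oracle $A$ *computes* $\mu$ if, from $\tau$ and $k$, it computes $\mu(\tau)$ to within $2^{-k}$. We call $\mu$ *feasible* if this can be done without an oracle in time polynomial in $|\tau|+k$. **Throughout, $\mathcal C$ is either the class of computable probability measures or the class of feasible probability measures.**

The Halting Problem is $\varnothing'$, and $K_s$ is the set of $n\le s$ whose membership in it is verified within $s$ steps. An oracle $A$ is *high* if $A'\ge_T\varnothing''$. For computable $\lambda$, the set of $\lambda$-Martin-Löf random sequences is $\mathsf{ML}_\lambda$. It has $\lambda$-measure one. For background on computability and randomness, see [8].

**1.2. Three tools.** The first is the martingale form of the differentiation theorem (see [7, Chapter VII]). For measures $\lambda$ and $\nu$, the limit
$$D_\nu\lambda(S):=\lim_{n\to\infty}\frac{\lambda(S{\restriction}n)}{\nu(S{\restriction}n)}$$
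exists $\nu$-almost everywhere, and is a density for the part of $\lambda$ that is absolutely continuous with respect to $\nu$. Hence:

- **(D1)** $\int_B D_\nu\lambda\,d\nu\le\lambda(B)$ for each Borel $B$.
- **(D2)** If $\lambda\le\lambda'$ on a Borel set $\Lambda$, then $D_\nu\lambda\le D_\nu\lambda'$ at $\nu$-almost every point of $\Lambda$.

The second tool is a standard fact about randomness.

**Proposition 1.1.** *Let $\lambda$ and $\nu$ be computable probability measures.*

(a) *If $S\in\mathsf{ML}_\lambda$, there is a $c$ such that $\nu(S{\restriction}n)\le c\,\lambda(S{\restriction}n)$ for all $n$.*

(b) *Every $\lambda$-null Borel subset of $\mathsf{ML}_\lambda$ is $\nu$-null.*

*Proof.* The sets $U_k=\bigcup\{[\![\tau]\!]:\nu(\tau)>2^k\lambda(\tau)\}$ are uniformly effectively open, and $\lambda(U_k)\le2^{-k}$. This gives (a). It follows that $D_\nu\lambda>0$ at $\nu$-almost every point of $\mathsf{ML}_\lambda$, so (b) follows from (D1). □

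The third is a familiar device for replacing real numbers by rationals. Call a function $P$ from strings to $[0,\infty)$ *superadditive* if $P(\tau)\ge P(\tau0)+P(\tau1)$ for all $\tau$. A *rounding* of a sequence of measures $\theta_0\ge\theta_1\ge\cdots$ is a rational-valued $P$ with
$$\theta_{|\tau|}(\tau)+4^{-|\tau|}\le P(\tau)\le\theta_{|\tau|}(\tau)+2\cdot4^{-|\tau|}.$$
A rounding is positive. It is also superadditive, since for $|\tau|=n$ we have $P(\tau0)+P(\tau1)\le\theta_{n+1}(\tau)+4^{-n}\le P(\tau)$. A rounding of a single measure is a rounding of the constant sequence. Computable measures have computable roundings, and feasible measures have polynomial-time roundings.

## §2. Best systems.

As in [4], a *theory of chance* is a partial map $L$ from worlds to probability measures such that, for each $\lambda$ in its image, the set $\Lambda_\lambda:=L^{-1}(\lambda)$ is Borel and $\lambda(\Lambda_\lambda)>0$. Such a $\lambda$ is a *law*, and $\Lambda_\lambda$ is its *chance hypothesis*. Worlds outside the domain of $L$ are *lawless*.

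**Definition 2.1.** *A prior $\mu$ satisfies the* New Principle *for $L$ if, for each law $\lambda$, we have $\mu(\Lambda_\lambda)>0$ and $\mu(\cdot\mid\Lambda_\lambda)=\lambda(\cdot\mid\Lambda_\lambda)$. Equivalently, $\mu$ is a positive multiple of $\lambda$ on $\Lambda_\lambda$.*

*A measure $\mu$* defers boundedly *to the law $\lambda$ if, for some $C\ge1$, we have $C^{-1}\lambda\le\mu\le C\lambda$ on $\Lambda_\lambda$.*

Belot's Chance–Credence Principle requires that $\mu(\cdot\mid\Lambda_\lambda)=\lambda$. It implies the New Principle, which implies bounded deference to every law. We will prove the lower bound for the most lenient of these three standards.

**Definition 2.2.** *A* Best System theory over $\mathcal C$ *is a theory of chance whose laws belong to $\mathcal C$ and which satisfies the following conditions.*

FIT: *$\Lambda_\lambda\subseteq\mathsf{ML}_\lambda$ for each law $\lambda$.*

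ECONOMY: *For each $\nu\in\mathcal C$, there are finitely many chance hypotheses whose union has $\nu$-measure one.*

Economy is all that we retain of the preference for simplicity. Suppose that a world that is random for $\nu$ always receives a law no more complex than $\nu$, and that only finitely many laws fall below any bound on complexity. Then Economy holds. It still holds if other virtues may break ties, or may outweigh a bounded amount of complexity.

**Example 2.3 (Ranked theories).** Let $\lambda_0,\lambda_1,\ldots$ list $\mathcal C$, with repetitions allowed, and put
$$H_i:=\mathsf{ML}_{\lambda_i}\setminus\bigcup_{j<i}\mathsf{ML}_{\lambda_j}.$$
The associated *ranked theory* assigns $\lambda_i$ to the worlds in $H_i$, provided that $\lambda_i(H_i)>0$. (The proviso is required by the definition of a theory of chance.) All other worlds are lawless.

Fit is immediate. For Economy, note that $H_0\cup\dots\cup H_i$ has $\lambda_i$-measure one, and that any $H_j$ discarded under the proviso is $\lambda_i$-null by Proposition 1.1(b).

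Call the ranking *effective* if $\varnothing''$ can compute a program for $\lambda_i$ from $i$. Ranking programs by length, with ties broken alphabetically, gives an effective ranking. For $\varnothing''$ can decide whether a program computes a probability measure, and whether it runs in polynomial time.

The next example is not a Best System theory in our sense, but it shows where the Halting Problem comes from.

**Example 2.4 (Two laws).** Let $\lambda$ be the feasible measure that begins with $\tau_n:=0^{2n}1$ with probability $2^{-n-1}$, and at each later time $t$ tosses a fair coin if $n\notin K_t$ and produces $0$ otherwise. Assign $m$ to the worlds in $\mathsf{ML}_m$, and $\lambda$ to those in $\mathsf{ML}_\lambda\setminus\mathsf{ML}_m$. Suppose that $\mu$ satisfies the New Principle, so that $\mu=cm$ on $\Lambda_m$ and $\mu=c'\lambda$ on $\Lambda_\lambda$.

If $n\in\varnothing'$, then within $[\![\tau_n]\!]$ the measure $\lambda$ consists of atoms, all in $\Lambda_\lambda$. So $\mu(\sigma)\ge c'\lambda(\sigma)$ for every $\sigma$ extending $\tau_n$. If $n\notin\varnothing'$, then $\lambda=2^nm$ on $[\![\tau_n]\!]$, so $D_\lambda\mu=c2^{-n}$ almost everywhere there.

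Fix a rational $q$ with $0<q<c'$. For large $n$, then, $n\notin\varnothing'$ if and only if some $\sigma$ extending $\tau_n$ has $\mu(\sigma)<q\lambda(\sigma)$. So any oracle that computes $\mu$ enumerates the complement of $\varnothing'$, and hence computes $\varnothing'$.

Thus the positive result [4, Proposition 4.19] does not carry over to the New Principle once laws may be unsure of their own hypotheses. But in a Best System theory this particular trick is easily spoiled. A law ranked ahead of $\lambda$ may claim all of its atoms and give them tiny weights.

## §3. Deference solves the Halting Problem.

**Proposition 3.1.** *Let $L$ be a Best System theory over $\mathcal C$. There is a finite set $F$ of laws of $L$ with the following property: any oracle that computes a probability measure deferring boundedly to each law in $F$ computes $\varnothing'$.*

**Corollary 3.2.** *Any oracle that computes a prior satisfying the New Principle for a Best System theory over $\mathcal C$ computes $\varnothing'$.*

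The proof occupies this section. We build a chance process that tosses a fair coin but occasionally inserts an unlikely bit. Where the insertions cease, the resulting world is typical for the fair coin, and deference places a low ceiling on credence. Where they go on forever, deference places a floor under credence, determined by whichever law takes over. We arrange matters so that either the boundary between the two regions encodes $\varnothing'$, or every one of the relevant laws loses track of the process. Fit rules out the second outcome.

**3.1. A family of processes.** By Economy, fix a finite set $F_0$ of laws such that $\Lambda^0:=\bigcup_{\lambda\in F_0}\Lambda_\lambda$ has $m$-measure one. Let $\rho:=\sum_{\lambda\in F_0}\lambda$. Let $R$ be a computable rounding of $\rho$, taken to be polynomial-time in the feasible case.

Our processes will be driven by a *seed* $X\in[0,1)$, identified with its binary expansion (the terminating one, if there is a choice). We write $\ell$ for Lebesgue measure on seeds, and "almost every $X$" refers to $\ell$. An *interval* is a nonempty $[a,b)\subseteq[0,1)$ with dyadic rational endpoints. The seeds beginning with the string $x$ form an interval $I_x$.

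A *request* is a pair $(J,q)$, with $J$ an interval and $q$ a positive rational. Let $W_e$ be the set of requests enumerated by the $e$th Turing machine, and let $W_{e,n}$ be the set of those written out within $n$ steps. Put
$$h_e(x):=\min\big(\{1\}\cup\{q:(J,q)\in W_{e,|x|},\ I_x\subseteq J\}\big).$$
The numbers $h_e(X{\restriction}n)$ are positive, and they decrease to
$$h_e(X):=\inf\big(\{1\}\cup\{q:(J,q)\in W_e,\ X\in J\}\big).$$

Define strings $\Phi_e(x)$ by recursion. If $x$ is empty, begin with $\sigma$ empty. If $x$ is $y$ followed by a bit, begin with $\sigma$ equal to $\Phi_e(y)$ followed by that bit. For as long as
$$2^{|x|}R(\sigma)>h_e(x),$$
replace $\sigma$ by whichever of $\sigma0$ and $\sigma1$ has the smaller value of $R$, preferring $\sigma0$ in case of a tie. We call the bits added in this way *forced*. (This is Putnam's diagonal step.) Each forced bit at least halves $R$, so the loop terminates. Let $\Phi_e(x)$ be the final $\sigma$. Then
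$$2^{|x|}\rho(\Phi_e(x))\le h_e(x).\tag{1}$$

Let $\Phi_e(X)$ be the sequence extending every $\Phi_e(X{\restriction}n)$, and let $\nu_e$ be its distribution. Since $\Phi_e(x0)$ and $\Phi_e(x1)$ are always incomparable, $\Phi_e(X)$ extends $\Phi_e(x)$ exactly when $X\in I_x$. In particular, $\nu_e(\Phi_e(x))=2^{-|x|}$.

To compute $\nu_e(\tau)$, run the construction for $|\tau|$ output bits, reading each unforced bit from $\tau$. If a forced bit disagrees with $\tau$, the answer is $0$. Otherwise it is $2^{-u}$, where $u$ is the number of unforced bits. In the feasible case this takes time polynomial in $e+|\tau|$. So in either case
$$\xi:=\sum_{e\ge0}2^{-e-1}\nu_e$$
belongs to $\mathcal C$. By Economy, there are laws $\lambda_1,\dots,\lambda_k$ whose chance hypotheses together have $\xi$-measure one. We take
$$F:=F_0\cup\{\lambda_1,\dots,\lambda_k\}.$$

For the rest of the section, suppose that $A$ computes a probability measure $\mu$ that defers boundedly to each law in $F$. Fix an integer $C$ that serves for all of them. Define
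$$M_e(x):=2^{|x|}\mu(\Phi_e(x)),\qquad f_e(X):=\lim_n M_e(X{\restriction}n),\qquad w_{e,i}(X):=\inf_n 2^n\lambda_i(\Phi_e(X{\restriction}n)).$$
For almost every $X$, the limit $f_e(X)$ exists and equals $D_{\nu_e}\mu(\Phi_e(X))$. The following proposition contains everything we need to know about $L$ and $\mu$.

**Proposition 3.3.** *For every $e$:*

(a) *$\int_{I_x}f_e\,d\ell\le M_e(x)\,\ell(I_x)$ for every string $x$.*

(b) *For almost every $X$ with $h_e(X)>0$, we have $f_e(X)\le C\,h_e(X)$.*

(c) *For almost every $X$, there is an $i$ with $0<w_{e,i}(X)\le C f_e(X)$.*

*Proof.* We omit the subscript $e$. Part (a) is (D1), applied to $[\![\Phi(x)]\!]$.

(b) Let $Z(x):=2^{|\Phi(x)|}R(\Phi(x))$. Appending a forced bit to $\sigma$ does not increase $2^{|\sigma|}R(\sigma)$. So superadditivity gives $Z(x0)+Z(x1)\le2Z(x)$. Thus $Z$ is a nonnegative supermartingale, and it is bounded along almost every seed.

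Let $d(x):=|\Phi(x)|-|x|$ be the number of forced bits in $\Phi(x)$. If a bit is forced in passing from $\Phi(X{\restriction}n)$ to $\Phi(X{\restriction}(n+1))$, then $2^{n+1}R(\Phi(X{\restriction}n))>h(X)$, and so
$$Z(X{\restriction}n)>2^{d(X{\restriction}n)-1}h(X).$$
It follows that for almost every $X$ with $h(X)>0$, only finitely many bits are forced. Such an $X$ can be written as $xY$, with $\Phi(X)=\Phi(x)Y$. For each fixed $x$, we have $\Phi(x)Y\in\Lambda^0$ for $m$-almost every $Y$. Hence $\Phi(X)\in\Lambda^0$ for almost every $X$ with $h(X)>0$.

Now $\mu\le C\rho$ on $\Lambda^0$. So by (D2) and (1), almost every such $X$ satisfies
$$f(X)\le C\lim_n2^n\rho(\Phi(X{\restriction}n))\le C\,h(X).$$

(c) Since $\nu\ll\xi$, for almost every $X$ there is an $i$ with $\Phi(X)\in\Lambda_{\lambda_i}$. By Fit and Proposition 1.1(a), $w_i(X)>0$. Since $\lambda_i\le C\mu$ on $\Lambda_{\lambda_i}$, (D2) gives $w_i(X)\le D_\nu\lambda_i(\Phi(X))\le Cf(X)$ for almost every such $X$. □

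We do not know which law will witness (c). So we work with order statistics. For $1\le j\le k$, let $v_{e,j}(X)$ be the $j$th smallest of $w_{e,1}(X),\dots,w_{e,k}(X)$, counted with multiplicity. Put $v_{e,0}:=0$.

For $j\ge1$ and rational $\varepsilon>0$, consider $E:=\{X:v_{e,j}(X)<\varepsilon\}$. It is the union of those $I_x$ such that, for at least $j$ values of $i$, some prefix $y$ of $x$ has $2^{|y|}\lambda_i(\Phi_e(y))<\varepsilon$. This is a computably enumerable condition on $x$. So $E$ is the union of an increasing sequence $E_0\subseteq E_1\subseteq\cdots$ of finite unions of intervals, computable uniformly in $e$, $j$, and $\varepsilon$.

**3.2. Choosing the requests.** Let
$$\gamma:=\sum_{n\in\varnothing'}4^{-n-1},\qquad\gamma_s:=\sum_{n\in K_s}4^{-n-1}.$$
If $\gamma-\gamma_s<4^{-n-1}$, then $K_s$ is correct about $n$.

Given $e$, we describe procedures $Q_j(J)$, for $0\le j\le k$ and intervals $J=[a,b)$. The aim of $Q_j(J)$ is to make $v_{e,j}$ vanish on $J$. The device of advancing a real number in response to an opponent's enumeration is familiar from the study of halting probabilities, notably in Kučera and Slaman [12].

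The procedure $Q_0(J)$ does nothing. For $j\ge1$, the procedure $Q_j(J)$ works through rounds $r=1,2,\ldots$. In round $r$, let $\varepsilon:=2^{-r}$, and let $E$ and $E_s$ be the sets just defined for $e$, $j$, and $\varepsilon$. The round begins by issuing the request
$$\Big(J,\ \frac{\varepsilon^2}{8C^2}\Big)$$
and setting $\alpha_0:=a$. At step $s=0,1,\ldots$ of the round, it computes
$$\beta_s:=\ell\big(E_s\cap[a,\alpha_s)\big),\qquad\alpha_{s+1}:=a+(1+\varepsilon)\beta_s+\varepsilon(b-a)\gamma_s.\tag{2}$$
By induction, both sequences are nondecreasing and consist of dyadic rationals. There are then two cases.

- If $\alpha_{s+1}<b$, the round continues. If moreover $\alpha_{s+1}>\alpha_s$, a run of $Q_{j-1}([\alpha_s,\alpha_{s+1}))$ is started, which proceeds in parallel.
- If $\alpha_{s+1}\ge b$, the round ends. All runs that it started are cancelled, together with their descendants, and the next round begins. Requests already issued remain in force.

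Start a single run of $Q_k([0,1))$, and at each stage let each of the finitely many live runs take one step. The construction uses $C$ and programs for $R,\lambda_1,\dots,\lambda_k$, but it does not use $A$. So the set of requests issued is computably enumerable, uniformly in $e$. By the Recursion Theorem, there is an $e$ for which this set is $W_e$. Fix such an $e$, and omit it from the notation.

**3.3. Verification.**

**Proposition 3.4.** *Suppose that $A$ does not compute $\varnothing'$. If a run of $Q_j(J)$ is started and never cancelled, then $v_j=0$ almost everywhere on $J$.*

*Proof.* We argue by induction on $j$, the case $j=0$ being trivial. Let $j\ge1$ and $J=[a,b)$.

If the round with parameter $\varepsilon$ ends at step $s$, then (2) gives $(1+\varepsilon)\beta_s\ge(1-\varepsilon)\ell(J)$. Hence
$$\ell\{X\in J:v_j(X)\ge\varepsilon\}\le2\varepsilon\,\ell(J).$$
If every round ends, the conclusion follows on letting $\varepsilon\to0$. So suppose that some round never ends. We will show that $A$ computes $\varnothing'$. From now on, all notation refers to that round. Put
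$$\alpha:=\lim_s\alpha_s\le b,\qquad\beta:=\lim_s\beta_s=\ell(E\cap[a,\alpha)),\qquad G:=[a,\alpha)\setminus E.$$

(i) *Almost everywhere on $G$, we have $f\ge\varepsilon/C$.*

The runs started in this round are never cancelled, and their intervals partition $[a,\alpha)$. By the induction hypothesis, $v_{j-1}=0$ almost everywhere there. On $G$ we also have $v_j\ge\varepsilon$. So at almost every point of $G$, each $w_i$ is either zero or at least $\varepsilon$. Now apply Proposition 3.3(c).

(ii) *Almost everywhere on $[\alpha,b)$, we have $f\le\varepsilon^2/(8C)$.*

Let $X\in[\alpha,b)$. We claim that only finitely many requests concern intervals containing $X$. Consider the chain consisting of our run and its ancestors. As our run is never cancelled, each run in the chain remains forever in one round, and so itself issues only finitely many requests. The runs descending from the finitely many completed rounds of these runs have all been cancelled by some finite stage, so they too issue only finitely many requests in total. Every other run works within an interval that omits $X$, because the intervals handed out in a single round are disjoint, and those handed out in our round lie in $[a,\alpha)$.

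This proves the claim. Therefore $0<h(X)\le\varepsilon^2/(8C^2)$. Now apply Proposition 3.3(b).

(iii) *For each $s\ge1$, we have $\ell(G\cap[\alpha_s,\alpha))\ge\frac{\varepsilon}{2}(\alpha-\alpha_s)$.*

From (2),
$$\alpha-\alpha_s=(1+\varepsilon)(\beta-\beta_{s-1})+\varepsilon(b-a)(\gamma-\gamma_{s-1}),\tag{3}$$
and both terms on the right are nonnegative. Since $\beta_{s-1}\le\ell(E\cap[a,\alpha_s))$,
$$\ell(E\cap[\alpha_s,\alpha))\le\beta-\beta_{s-1}\le\frac{\alpha-\alpha_s}{1+\varepsilon}.$$
So $G$ occupies a fraction at least $\varepsilon/(1+\varepsilon)\ge\varepsilon/2$ of $[\alpha_s,\alpha)$.

(iv) *The oracle $A$ computes $\varnothing'$.*

Call a string $x$ *light* if $M(x)<\varepsilon^2/(4C)$. The oracle $A$ can enumerate the light strings. By (i) and Proposition 3.3(a), each light $x$ satisfies
$$\ell(G\cap I_x)\le\frac C\varepsilon\int_{I_x}f\,d\ell\le\frac\varepsilon4\,\ell(I_x).\tag{4}$$

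The sequence $(\alpha_s)$ is computable. Given a rational $\eta>0$, use $A$ to search for an $s\ge1$, a $t$ with $2^{-t}<\eta$, and a set $T$ of light strings of length $t$, such that the intervals $I_x$ for $x\in T$ lie in $[\alpha_s,b)$ and leave less than $\eta$ of its measure uncovered.

The search succeeds. Indeed, take $s$ with $\alpha-\alpha_s<\eta/2$. By (ii), for almost every $X\in(\alpha,b)$ and all sufficiently large $t$, the string $X{\restriction}t$ is light and $I_{X{\restriction}t}\subseteq[\alpha,b)$. So for large $t$, such intervals cover all but $\eta/2$ of $[\alpha,b)$.

Now consider whichever $s,t,T$ the search returns. Any $I_x$ with $x\in T$ that meets $G$ lies within $[\alpha_s,\alpha+\eta)$. So (iii) and (4) give
$$\frac\varepsilon2(\alpha-\alpha_s)\le\ell(G\cap[\alpha_s,\alpha))\le\eta+\frac\varepsilon4(\alpha-\alpha_s+\eta).$$
Hence $\alpha-\alpha_s\le8\eta/\varepsilon$, and (3) yields
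$$\gamma-\gamma_{s-1}\le\frac{8\eta}{\varepsilon^2(b-a)}.$$
Here $\varepsilon$, $a$, and $b$ are fixed. To decide whether $n\in\varnothing'$, choose $\eta$ so that the right-hand side is less than $4^{-n-1}$, carry out the search, and check whether $n\in K_{s-1}$.

This contradicts our assumption on $A$. So every round ends. □

*Proof of Proposition 3.1.* The initial run of $Q_k([0,1))$ is never cancelled. If $A$ did not compute $\varnothing'$, then $v_k=\max_iw_i$ would vanish almost everywhere, contrary to Proposition 3.3(c). □

## §4. The Halting Problem is enough.

It takes $\varnothing''$ to tell which programs compute measures, so one might expect the lower bound to rise further. It does not. An oracle for $\varnothing'$ can act on guesses, and can move any credence that it has misallocated onto lawless worlds.

**Proposition 4.1.** *If $L$ is the ranked theory given by an effective ranking of $\mathcal C$, then $\varnothing'$ computes a prior satisfying the New Principle for $L$.*

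*Proof.* We use the notation of Example 2.3. Any superadditive $P$ determines a measure $\overline P$ by the decreasing limit
$$\overline P(\tau):=\lim_{t\to\infty}\sum_{\sigma\succeq\tau,\ |\sigma|=t}P(\sigma).$$

(1) *One law.* Let $\rho_i:=\sum_{j<i}\lambda_j$, and let $\theta_{i,n}$ be the positive part of the signed measure $\lambda_i-n\rho_i$. As $n\to\infty$, the measures $\theta_{i,n}$ decrease to the part of $\lambda_i$ that is singular with respect to $\rho_i$. This part is $\lambda_i(\cdot\cap H_i)$. For $H_i$ is $\rho_i$-null, and the rest of $\lambda_i$ lives on $\bigcup_{j<i}\mathsf{ML}_{\lambda_j}$, where it is absolutely continuous with respect to $\rho_i$ by Proposition 1.1(b).

Approximating Borel sets by finite unions of basic sets gives
$$\theta_{i,n}(\tau)=\sup_t\sum_{\sigma\succeq\tau,\ |\sigma|=t}\max\{\lambda_i(\sigma)-n\rho_i(\sigma),0\}.$$
This is the supremum of a bounded computable sequence of reals, so $\varnothing'$ computes it uniformly. There is therefore a $\varnothing'$-procedure that, given programs for $\lambda_0,\dots,\lambda_i$, computes a rounding $P$ of $(\theta_{i,n})_n$. The values of $P$ lie in $[0,3]$. The total rounding error at level $t$ is at most $2^{1-t}$, so $\overline P=\lambda_i(\cdot\cap H_i)$. On other inputs the procedure may misbehave or diverge.

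(2) *All laws.* The ranking supplies a $\varnothing''$-computable tuple $p_i$ of programs for $\lambda_0,\dots,\lambda_i$. By the Limit Lemma, $p_i=\lim_sp_{i,s}$ for a $\varnothing'$-computable array of guesses $p_{i,s}$.

Define $P_{i,s}$ one level at a time. At level $n$, first check that $p_{i,u}=p_{i,s}$ for $s\le u\le s+n$. Then run the procedure of (1) on $p_{i,s}$ for all strings of length $n$, while also searching for a $u>s$ with $p_{i,u}\ne p_{i,s}$. Adopt the resulting values if the check was passed, they arrive before any such $u$ is found, they lie in $[0,3]$, and they preserve superadditivity. Otherwise, set $P_{i,s}$ equal to zero on all strings of length at least $n$.

If the guess never changes from $s$ onwards, it is correct, and $P_{i,s}$ is the rounding described in (1). If it does change, then every level is still defined, and $P_{i,s}$ is eventually zero. So the $P_{i,s}$ are total, superadditive, bounded by $3$, and uniformly $\varnothing'$-computable. Hence
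$$P(\tau):=4^{-|\tau|}+\sum_{i,s}2^{-i-s}P_{i,s}(\tau)$$
is positive, superadditive, and $\varnothing'$-computable. By dominated convergence,
$$\overline P=\sum_ic_i\,\lambda_i(\cdot\cap H_i),\qquad\text{with each }c_i>0.$$

(3) *The surplus.* Let $Y\le_T\varnothing'$ be 1-generic. Then $\tau Y$ is 1-generic for every string $\tau$, and so belongs to every dense effectively open set. As is well known, such a sequence is not random for any computable $\lambda$. Indeed, given $q\in\mathbb N$, we can effectively choose an extension of the $n$th string with $\lambda$-measure below $2^{-n-q-1}$, and so obtain a dense effectively open set of $\lambda$-measure at most $2^{-q}$. Thus no $\tau Y$ lies in any $H_i$.

Put $\Delta(\tau):=P(\tau)-P(\tau0)-P(\tau1)$ and
$$\mu_0:=\overline P+\sum_\tau\Delta(\tau)\,\delta_{\tau Y},$$
where $\delta_S$ is the point mass at $S$. Telescoping gives $P(\sigma)=\overline P(\sigma)+\sum_{\tau\succeq\sigma}\Delta(\tau)$. So
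$$\mu_0(\sigma)=P(\sigma)+\sum\{\Delta(\tau):\tau\text{ is a proper prefix of }\sigma\text{ and }\tau Y\in[\![\sigma]\!]\}.$$
The last sum has finitely many terms. So $\mu_0$ is $\varnothing'$-computable and positive on all strings. It equals $c_i\lambda_i$ on each $H_i$, and its normalization is the required prior. □

**Corollary 4.2.** *For the ranked theory given by any effective ranking of the computable measures, or of the feasible measures, an oracle computes a prior satisfying the New Principle if and only if it computes $\varnothing'$.*

## §5. What can be had for less?

We now relax the hypotheses of Proposition 3.1 in three ways. In Sections 5.1 and 5.2, let $A$ be empty if $\mathcal C$ is the class of feasible measures, and let $A$ be any high oracle if $\mathcal C$ is the class of computable measures. Since there are high oracles that do not compute $\varnothing'$ (Sacks; see [16]), in both cases we can get below the bound.

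**5.1. Merging.** A prior *merges* with $\lambda$ if, $\lambda$-almost surely, the total variation distance between the two measures conditional on the first $n$ bits tends to zero. Belot considers merging with each law as a substitute for deference [4, Section 5.1]. The following is the standard mixture construction, recorded here for comparison and for use in Section 5.2.

**Proposition 5.1.** *There are rational-valued priors $\pi_0,\pi_1,\ldots$ in $\mathcal C$, whose exact values are uniformly $A$-computable, such that each $\nu\in\mathcal C$ satisfies $\nu\le3\pi_i$ for some $i$. The $A$-computable prior $\pi:=\sum_i2^{-i-1}\pi_i$ merges with every member of $\mathcal C$.*

*Proof.* In the feasible case, use clocked machines to list the polynomial-time functions $R_0,R_1,\ldots$ from strings to positive rationals. In the other case, list all total computable such functions. This is possible by Jockusch's theorem [11] that a high oracle computes a function of two variables whose rows are exactly the total computable functions.

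Let $\pi_i$ be the prior under which the chance of the bit $b$ after $\tau$ is $R_i(\tau b)/(R_i(\tau0)+R_i(\tau1))$. If $R_i$ is a rounding of $\nu$, superadditivity gives $\pi_i(\tau)\ge R_i(\tau)/3\ge\nu(\tau)/3$. Hence $\nu\ll\pi$, and absolute continuity implies merging by the Blackwell–Dubins theorem [6]. □

**5.2. Doing without Economy.** It is not enough to assume that almost every world has some law or other.

**Proposition 5.2.** *There is a theory of chance, depending on $A$, with laws in $\mathcal C$, such that Fit holds, the lawless worlds are null for every $\nu\in\mathcal C$, and $A$ computes a prior satisfying the New Principle.*

*Proof.* Let $\zeta_n:=\sum_{i\le n}2^{-i-1}\pi_i$. Define a counter $n(\tau)$, equal to zero on the empty string, by setting $n(\tau b)=n(\tau)+1$ if
$$\zeta_{n(\tau)}(\tau b)<\tfrac12\,\zeta_{|\tau b|}(\tau b),$$
and $n(\tau b)=n(\tau)$ otherwise. The *switch points* are the empty string and the strings at which the counter rises. Define an $A$-computable prior by
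$$\mu(\tau b):=\mu(\tau)\,\frac{\zeta_{n(\tau)}(\tau b)}{\zeta_{n(\tau)}(\tau)}.$$

For a switch point $\tau$, let $T_\tau$ be the closed set of sequences whose last switch point is $\tau$. Let $\lambda_\tau:=\zeta_{n(\tau)}(\cdot\mid[\![\tau]\!])$. These measures belong to $\mathcal C$, and they are distinct because their supports are. Assign $\lambda_\tau$ to the worlds in $T_\tau\cap\mathsf{ML}_{\lambda_\tau}$, provided that $\lambda_\tau(T_\tau)>0$. Fit holds by construction.

Suppose that an inequality between two measures holds for all prefixes, beyond a fixed length, of members of a closed set. Then it holds on that set, by continuity from above. For $S\in T_\tau$ and $t>\max\{i,|\tau|\}$, we have
$$\mu(S{\restriction}t)=\mu(\tau)\lambda_\tau(S{\restriction}t),\qquad\pi_i(S{\restriction}t)\le2^{i+1}\zeta_t(S{\restriction}t)\le2^{i+2}\zeta_{n(\tau)}(S{\restriction}t).$$
The first relation gives $\mu=\mu(\tau)\lambda_\tau$ on $T_\tau$, and hence the New Principle. The second shows that the lawless members of $T_\tau$, which form a $\lambda_\tau$-null set, are null for each $\pi_i$.

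Finally, a sequence with infinitely many switch points has, for each $n$, a prefix $\sigma$ with $\zeta_n(\sigma)<\frac12\pi(\sigma)$. Equivalently, $\pi(\sigma)<2(\pi-\zeta_n)(\sigma)$. Summing over the minimal such $\sigma$ shows that these sequences have $\pi$-measure at most $2^{-n}$, for every $n$. So the lawless worlds are $\pi$-null, and hence null for every member of $\mathcal C$. □

**5.3. Additive error.** Proposition 3.1 tolerates an arbitrarily large multiplicative error in deference to its finite set of laws. It would be false if it tolerated even a small additive error.

**Proposition 5.3.** *Let $F$ be a finite set of laws of a ranked theory, and let $\varepsilon>0$. There is a computable prior $\mu$ such that $|\mu(B\mid\Lambda_\lambda)-\lambda(B\mid\Lambda_\lambda)|\le\varepsilon$ for all $\lambda\in F$ and all Borel $B$.*

*Proof.* Choose $N$ with $F\cup\{m\}\subseteq\{\lambda_0,\dots,\lambda_N\}$. For a rational $t\in(0,1)$, let $\mu$ be the normalization of $\sum_{j\le N}t^j\lambda_j$. Suppose that $i\le N$ and $\lambda_i(H_i)>0$. Since $\lambda_j(H_i)=0$ for $j<i$,
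$$\mu(B\mid H_i)\ge\frac{\lambda_i(B\cap H_i)}{\lambda_i(H_i)+Nt}.$$
For small $t$, this is at least $(1-\varepsilon)\lambda_i(B\mid H_i)$, for all such $i$ and all $B$. Apply this to $B$ and to its complement. □

## §6. Scorecard.

The entries record what oracle is needed to compute a suitable prior.

| Requirement | Feasible laws | Computable laws |
|---|---|---|
| New Principle, for any Best System theory (3.2) | $\varnothing'$ necessary | $\varnothing'$ necessary |
| New Principle, for an effectively ranked theory (4.2) | Exactly $\varnothing'$ | Exactly $\varnothing'$ |
| Merging with every law (5.1) | None | Any high oracle suffices |
| New Principle, for a suitable theory with Economy weakened (5.2) | None | Any given high oracle suffices |
| Small additive error, for finitely many laws of a ranked theory (5.3) | None | None |

## §7. Conclusion.

For theories satisfying Fit and Economy, Belot's comparison with the Halting Problem can be taken literally: whoever can evaluate a prior satisfying the New Principle can solve that problem. No choice of a standard of simplicity avoids this, and neither does a polynomial-time ceiling on the laws. Under such a ceiling, learning the chances is a computable task, while deferring to them is as hard as it was before.

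The argument does depend on Economy. We have not treated theories in which sufficiently good fit can outweigh any amount of complexity. A natural example chooses a law minimizing the sum of its complexity and the world's randomness deficiency, a quantity used for learning by Bienvenu, Figueira, Monin, and Shen [5]. Proposition 5.2 shows that a lower bound of $\varnothing'$ for such a theory would have to use more than Fit and the scarcity of lawless worlds. Whether that bound holds is left open.

Nor does the argument apply to accounts such as that of Barrett and Chen [2], on which randomness is built into a governing law, since we have assumed that the pattern of events selects the law.

## REFERENCES

[1] Adleman, L., & Blum, M. (1991). Inductive inference and unsolvability. *Journal of Symbolic Logic*, **56**, 891–900.

[2] Barrett, J., & Chen, E. K. (2023). Algorithmic randomness and probabilistic laws. Preprint, arXiv:2303.01411.

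[3] Belot, G. (2023). That does not compute: David Lewis on credence and chance. *Philosophy of Science*, **90**.

[4] ———. (2024). Unprincipled. *Review of Symbolic Logic*, **17**(2). doi:10.1017/S1755020323000151.

[5] Bienvenu, L., Figueira, S., Monin, B., & Shen, A. Algorithmic identification of probabilities is hard. Preprint, arXiv:1405.5139.

[6] Blackwell, D., & Dubins, L. (1962). Merging of opinions with increasing information. *Annals of Mathematical Statistics*, **33**, 882–886.

[7] Doob, J. (1953). *Stochastic Processes*. New York: Wiley.

[8] Downey, R., & Hirschfeldt, D. (2010). *Algorithmic Randomness and Complexity*. New York: Springer.

[9] Hall, N. (1994). Correcting the guide to objective chance. *Mind*, **103**, 505–517.

[10] Hoyrup, M., Rojas, C., & Weihrauch, K. (2011). Computability of the Radon–Nikodym derivative. Preprint, arXiv:1112.2838.

[11] Jockusch, C. (1972). Degrees in which the recursive sets are uniformly recursive. *Canadian Journal of Mathematics*, **24**, 1092–1099.

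[12] Kučera, A., & Slaman, T. (2001). Randomness and recursive enumerability. *SIAM Journal on Computing*, **31**, 199–211.

[13] Lewis, D. (1980). A subjectivist's guide to objective chance. In Jeffrey, R., editor. *Studies in Inductive Logic and Probability* II. Berkeley: University of California Press, pp. 263–294.

[14] ———. (1994). Humean supervenience debugged. *Mind*, **103**, 473–490.

[15] Putnam, H. (1963). 'Degree of confirmation' and inductive logic. In Schilpp, P., editor. *The Philosophy of Rudolf Carnap*. Chicago: Open Court, pp. 761–783.

[16] Soare, R. (1987). *Recursively Enumerable Sets and Degrees*. Berlin: Springer.
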